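# The Expected Jacobian Outerproduct: Exact Limits of Consistent Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected Jacobian outerproduct (EJOP) can be estimated consistently when the class probabilities are continuously differentiable and the design has a lower-bounded density on a compact set. We determine exactly how far the design assumption can be relaxed. To each point of the support we attach a condition number $\kappa$ of the limiting secant directions. For a compactly supported design $\mu$, a consistent estimator exists if and only if $\int\kappa^2d\mu<\infty$. For an arbitrary design, the gradient must also be closable outside some ball. The same criterion governs the leading eigenvalue and the leading eigenspace. When a gradient bound is known, the criterion becomes $\kappa<\infty$ almost everywhere. We also exhibit a design on a convex curve for which the EJOP is identifiable, and yet no estimator converges to it. Finally, we show that no single estimator serves all the designs that are estimable one at a time, even among smooth positive densities.

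## 1 Introduction

In multi-class classification we observe pairs $(X_i,Y_i)$, where $X_i\in\mathbb R^d$ has law $\mu$, called the *design*, and the label $Y_i$ is drawn from an unknown probability vector $f(X_i)$. The matrix $\mathbb E[J_f(X)J_f(X)^\top]$ records how strongly $f$ varies in each direction. Its scalar version, the expected gradient outerproduct, is a standard tool for dimension reduction [14, 16, 18]. Trivedi and Wang [15] introduced the multi-class version, the EJOP, and used it as a metric. Their theory concerns the consistency of a finite-difference estimator, and of its eigenvalues and eigenspaces. They ask only that $f$ be continuously differentiable and that $\mu$ have a lower-bounded density on a compact support.

Other guarantees also rest on sufficient conditions. Examples are a smooth supporting manifold, for the tangential gradient [13], and a known positive density, for a smoothed surrogate matrix [19]. To our knowledge, no necessary condition beyond identifiability has been given. One might expect that there is none. After all, $f$ can be learned in $L^2(\mu)$ under every design, and the EJOP is only an average.

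We show that there is one, and we find it exactly. Let $\kappa(x)\in[1,\infty]$ measure how badly the short secants of the support near $x$ span $\mathbb R^d$. For a compactly supported design there are three distinct levels.

| Property of the EJOP | Condition on the design |
|---|---|
| identifiable | if $\kappa<\infty$ on a dense subset of the support |
| estimable, given a bound on the gradients | if and only if $\kappa<\infty$ almost everywhere |
| estimable for all continuously differentiable $f$ | if and only if $\int\kappa^2d\mu<\infty$ |

Our main theorem extends the last line to every Borel probability measure on $\mathbb R^d$. The lower bounds are pointwise: each estimator fails at one fixed $f$, even if it is told $\mu$. On the positive side, one estimator that is not told $\mu$ covers every compactly supported density and many singular designs.

Several ingredients are classical. Abstract criteria for consistency go back to Le Cam and Schwartz [10]; for tests, see [3, 6]. Our category argument adapts the reasoning behind non-regularizable inverse problems [17]. The secant directions form Bouligand's paratingent [4], whose role in determining $C^1$ derivatives was studied by Glaeser [9]. Closability is a basic notion for Dirichlet forms [8]; see also [2]. Small functions with prescribed large gradients are familiar from Lusin-type theorems [1, 5]. Our estimators use Lepskii's selection rule [11] and Donoho's neighborhood procedure [7]. What is new is the criterion, the proof that it is both necessary and sufficient, and the separations that follow from it.

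## 2 Two Conditions on the Design

### 2.1 The secant condition number

Let $\mathcal X$ be the support of $\mu$, and let $B(x,r)$ denote an open ball. For $x\in\mathcal X$ and $a\in\mathbb R^d$, put

$$N_x(a)=\lim_{r\downarrow0}\ \sup\left\{\frac{|\langle a,y-y'\rangle|}{\|y-y'\|}:\ y\ne y'\in\mathcal X\cap B(x,r)\right\},\qquad \kappa(x)=\sup\{\|a\|:N_x(a)\le1\},$$

with $\sup\emptyset=0$. Then $N_x$ is a seminorm and $N_x(a)\le\|a\|$. It is a norm exactly when $\kappa(x)<\infty$. The map $x\mapsto N_x(a)$ is upper semicontinuous, and

$$\kappa(x)=\sup\{\|q\|:q\in\mathbb Q^d,\ N_x(q)<1\},\tag{1}$$

so $\kappa$ is Borel. Our first condition is an integral test.

**(I)** $\quad I(\mu):=\int\kappa^2\,d\mu<\infty$.

As an illustration, let $\mathcal X\subset\mathbb R^2$ be the graph of a Lipschitz function $\varphi$, and let $x=(s,\varphi(s))$. Suppose the essential supremum and infimum of $\varphi'$ over shrinking neighborhoods of $s$ tend to $\theta$ and $-\theta$, where $0<\theta\le1$. Secant slopes are averages of $\varphi'$, so the extreme limiting slopes are $\pm\theta$. Hence $N_x(a)\ge(|a_1|+\theta|a_2|)/\sqrt2$, and

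$$N_x(e_2)\le\theta,\qquad 1/\theta\le\kappa(x)\le\sqrt2/\theta.\tag{2}$$

### 2.2 Closability at infinity

Let $\Omega_L=\{x:\|x\|>L\}$. Let $\mathcal V_L$ be the set of fields $F\in L^2(\mu;\mathbb R^d)$ for which there are $h_l\in C_c^1(\Omega_L)$ with $h_l\to0$ and $\nabla h_l\to F$ in $L^2(\mu)$. This is a closed linear subspace, and it shrinks as $L$ grows. Our second condition says that the gradient is closable outside some ball.

**(C)** $\quad\mathcal V_L=\{0\}$ for some $L$.

Compactly supported designs satisfy (C) trivially. Designs with a continuous density also satisfy it. Indeed, on the open set where the density is positive, convergence in $L^2(\mu)$ implies convergence as distributions.

## 3 Notation and Setup

There are $c\ge2$ classes, $\mathbb S^c$ is the probability simplex, and $\mathbf y_i\in\mathbb S^c$ is the indicator vector of $Y_i$. The law of one observation is $P_{\mu,f}$. The Jacobian $J_f$ has columns $\nabla f_1,\dots,\nabla f_c$. We write

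$$G_S(f)=\int_SJ_fJ_f^\top d\mu,\qquad G(f)=G_{\mathbb R^d}(f),$$

and we use the same notation for scalar functions. The eigenvalues of $G(f)$ are $\lambda_1(f)\ge\lambda_2(f)\ge\cdots$.

The spectral norm is $\|\cdot\|_2$. The Lipschitz constant of $g$ on a set $A$ is $\operatorname{Lip}_A(g)$, and $\|g\|_{C^1}=\max(\|g\|_\infty,\|\nabla g\|_\infty)$. We enumerate as $U_1,U_2,\dots$ the open boxes with rational corners and diameter at most $1$.

On positive semidefinite matrices, $\rho(A,A')=\max_{\|v\|=1}|\sqrt{v^\top Av}-\sqrt{v^\top A'v}|$ is a metric that induces the usual topology. By Minkowski's inequality,

$$\rho\big(G_S(f),G_S(p)\big)^2\le\int_S\|J_{f-p}\|_2^2\,d\mu.\tag{3}$$

For the lower bounds, let $c'=2\lfloor c/2\rfloor$, and fix $\xi\in\{0,\pm1\}^c$ with $c'/2$ entries of each sign. A scalar $g$ with $\|g\|_\infty\le1/c$ defines class probabilities $f^g=c^{-1}\mathbf 1+g\xi$. They satisfy

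$$G(f^g)=c'G(g),\qquad \mathrm{TV}(P_{\mu,f^g},P_{\tilde\mu,f^{\tilde g}})\le\mathrm{TV}(\mu,\tilde\mu)+\tfrac c2\|g-\tilde g\|_{L^1(\mu)}.\tag{4}$$

### 3.1 Assumptions

- **Design.** $\mu$ is any Borel probability measure on $\mathbb R^d$, and the observations are i.i.d.
- **Class probabilities.** $\mathcal F(\mu)$ consists of all $C^1$ maps $f:\mathbb R^d\to\mathbb S^c$ with $\int\|J_f\|_2^2d\mu<\infty$. For compact $\mathcal X$ the integral is always finite, and this is the smoothness assumption of [15]. The subclass $\mathcal F_R$ consists of those $f$ with $\|\nabla f_k\|_\infty\le R$ for all $k$.
- **Estimators.** An estimator is a sequence of measurable functions of the sample, possibly randomized. It may depend on $\mu$, except in Section 7. It is *consistent* on a class if it converges in probability at each member of the class.

## 4 Existence of a Consistent Estimator of the Jacobian Outerproduct

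There are two difficulties. To estimate, we must differentiate $f$ without knowing any modulus of continuity of $J_f$. To rule out estimation, it is not enough to find close distributions with distant EJOPs, since such pairs exist under every design.

> **Main Result**
>
> **Theorem 1.** For every design $\mu$, the following are equivalent.
>
> (a) Conditions (I) and (C) hold.
>
> (b) Some estimator converges to $G(f)$ almost surely, for every $f\in\mathcal F(\mu)$.
>
> (c) Some estimator of $\lambda_1(f)$ is consistent on $\mathcal F(\mu)$.
>
> If $d\ge2$, they are also equivalent to:
>
> (d) Some estimator of the leading eigenspace is consistent on $\{f\in\mathcal F(\mu):\lambda_1(f)>\lambda_2(f)\}$.

*Proof.* Assume (a), take $L$ from (C), and decompose

$$G(f)=G_{\{\|x\|\le L\}}(f)+G_{\Omega_L}(f).$$

The first term is estimated in Lemma 3 and the second in Lemma 4, which gives (b). Statement (b) implies (c) and (d), because eigenvalues and simple eigenspaces depend continuously on the matrix. If (a) fails, then (c) fails by Theorem 2 and (d) fails by Theorem 3. ∎

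### 4.1 Estimating $G_{\{\|x\|\le L\}}(f)$

The number $\kappa$ converts control of secant slopes into control of the Jacobian.

**Lemma 1.** Let $W$ be open and let $g$ be a $C^1$ map. If $x\in\mathcal X\cap W$ and $\kappa(x)<\infty$, then $\|J_g(x)\|_2\le\kappa(x)\operatorname{Lip}_{\mathcal X\cap W}(g)$.

*Proof.* Let $b$ be a unit vector and $a=J_g(x)b$. As $y,y'\to x$, we have $\langle a,y-y'\rangle=\langle b,g(y)-g(y')\rangle+o(\|y-y'\|)$. Thus $N_x(a)\le\operatorname{Lip}_{\mathcal X\cap W}(g)$, while $\|a\|\le\kappa(x)N_x(a)$. ∎

A bound on secant slopes can be tested from the data. This lets us search through a list of candidates for $f$.

**Lemma 2.** Let $W$ be open and $S\subset W$ Borel. Let $p_1,p_2,\dots:\mathbb R^d\to\mathbb R^c$ be $C^1$ maps, and let $b_1\ge b_2\ge\cdots>0$ tend to zero. There is an estimator, depending only on these objects, that converges to $G_S(f)$ almost surely whenever $\mathcal X\cap W$ is bounded and, for every $m$:

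1. some $p_j$ satisfies $\operatorname{Lip}_{\mathcal X\cap W}(f-p_j)\le2^{-m}$;
2. every such $p_j$ satisfies $\rho(G_S(f),G_S(p_j))\le b_m$.

*Proof.* Fix $j$ and $m$. For boxes $U,V\subset W$, put $r(U)=\mathbb E[(\mathbf y-p_j(X))\mathbb 1_U(X)]$ and

$$\Psi(U,V)=\|\mu(V)r(U)-\mu(U)r(V)\|-2^{-m}\mu(U)\mu(V)\operatorname{diam}(U\cup V).$$

The vector inside the norm is the integral of $(f-p_j)(y)-(f-p_j)(y')$ over $U\times V$ with respect to $\mu\otimes\mu$. So $\Psi\le0$ for all pairs if $\operatorname{Lip}_{\mathcal X\cap W}(f-p_j)\le2^{-m}$. Otherwise, small boxes around two violating points have positive mass and give $\Psi>0$.

Let $\Psi_n$ be the empirical version of $\Psi$. Say that $j$ *passes at level $m$* if $\Psi_n(U,V)\le n^{-1/3}$ for all $U,V\subset W$ among $U_1,\dots,U_n$. If either box misses $\mathcal X$, both $\Psi$ and $\Psi_n$ vanish. For the remaining pairs, the diameters and the summands are uniformly bounded. Hoeffding's inequality and the Borel–Cantelli lemma then give $\max|\Psi_n-\Psi|=O(\sqrt{\log n/n})$ almost surely. Hence, for all large $n$, the index $j$ passes at level $m$ exactly when $\operatorname{Lip}_{\mathcal X\cap W}(f-p_j)\le2^{-m}$.

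Take the least $j\le n$ that passes at level $m$, or $j=1$ if there is none, and set

$$\hat G_{n,m}=\frac1n\sum_{i=1}^n\mathbb 1_S(X_i)J_{p_j}(X_i)J_{p_j}(X_i)^\top.$$

For each $m$, the chosen index is eventually constant. By the strong law, $\hat G_{n,m}$ converges to a matrix $G_m$ with $\rho(G_m,G_S(f))\le b_m$.

Let $\hat m$ be the largest $m\le n$ such that $\rho(\hat G_{n,m},\hat G_{n,l})\le3b_l$ for all $l\le m$. The estimator is $\hat G_{n,\hat m}$. Each fixed $m$ eventually qualifies, since $\rho(G_m,G_l)\le2b_l$ for $l\le m$. From then on $\hat m\ge m$, so $\rho(\hat G_{n,\hat m},\hat G_{n,m})\le3b_m$. Therefore $\limsup_n\rho(\hat G_{n,\hat m},G_S(f))\le4b_m$ for every $m$. ∎

**Lemma 3.** Suppose $I(\mu)\le I_0<\infty$. An estimator depending only on $I_0$ and $L$ converges almost surely to $G_{\{\|x\|\le L\}}(f)$. If $\mathcal X$ is compact, an estimator depending only on $I_0$ converges almost surely to $G(f)$.

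*Proof.* Use Lemma 2 with $S=\{\|x\|\le L\}$ and $W=B(0,L+1)$, or with $S=W=\mathbb R^d$ in the compact case. Let $(p_j)$ list the polynomial maps with rational coefficients, and let $b_m=2^{-m}\sqrt{I_0}$. These maps are $C^1$-dense on every closed ball, which gives the first hypothesis. The second follows from (3) and Lemma 1. ∎

### 4.2 Estimating $G_{\Omega_L}(f)$

Far from the origin $f$ need not be Lipschitz, so we use lower semicontinuity instead.

**Lemma 4.** If $\mathcal V_L=\{0\}$, then some estimator converges to $G_{\Omega_L}(f)$ almost surely, for every $f\in\mathcal F(\mu)$.

*Proof.* It suffices to estimate $T(f)=\operatorname{tr}(AG_{\Omega_L}(f))$ for each positive definite $A$, since finitely many such traces determine the matrix linearly. Define

$$T_n=\inf\Big\{T(\tilde f):\ \tilde f\in\mathcal F(\mu),\ \max_{l\le n}\Big\|\frac1n\sum_i\mathbf y_i\mathbb 1_{U_l}(X_i)-\int_{U_l}\tilde f\,d\mu\Big\|<n^{-1/3}\Big\}.$$

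The infimum is an upper semicontinuous function of finitely many empirical means, so it is measurable. We replace it by $0$ when the set is empty.

By Hoeffding's inequality, almost surely $f$ is feasible for all large $n$, and then $T_n\le T(f)$. Fix such a sample path, and choose feasible $f^{(n)}$ with $T(f^{(n)})\le T_n+1/n$. These maps are uniformly bounded, and their integrals over each box converge to those of $f$. So $f^{(n)}\to f$ weakly in $L^2(\mu)$.

Their Jacobians are bounded in $L^2(\mu|_{\Omega_L})$. Pass to a subsequence that attains $\liminf T_n$ and along which the Jacobians converge weakly, to $F=(F_1,\dots,F_c)$ say. By Mazur's lemma, there are convex combinations $\bar f^{(n)}$ for which both convergences are strong.

For $\chi\in C_c^\infty(\Omega_L)$, the functions $\chi(\bar f^{(n)}_k-f_k)$ show that $\chi(F_k-\nabla f_k)\in\mathcal V_L$. Hence $F=J_f$ almost everywhere on $\Omega_L$. Weak lower semicontinuity of a Hilbert norm now gives $T(f)\le\liminf T_n$. ∎

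### 4.3 Hiding a large gradient

We turn to necessity. The aim is to build a function with a large EJOP that is statistically almost indistinguishable from a function with a small gradient.

**Lemma 5.** Let $E_1,\dots,E_m\subset\mathcal X$ be disjoint Borel sets, and let $a_i\in\mathbb R^d$ satisfy $N_x(a_i)<\eta$ for all $x\in E_i$. For every $\epsilon>0$ there is $g\in C_c^\infty(\mathbb R^d)$ with

$$\|g\|_\infty\le\epsilon,\quad\operatorname{Lip}_{\mathcal X}(g)\le\eta+\epsilon,\quad\|\nabla g\|_\infty\le\max_i\|a_i\|+\epsilon,\quad\Big\|G(g)-\sum_i\mu(E_i)a_ia_i^\top\Big\|_2\le\epsilon.$$

*Proof.* By inner regularity, we may assume that the $E_i$ are compact. Then, for all small $r$, they are more than $4r$ apart, and

$$|\langle a_i,y-y'\rangle|\le\eta\|y-y'\|\quad\text{whenever } y,y'\in\mathcal X\cap B(x,2r)\text{ and }x\in E_i.\tag{5}$$

Choose smooth cutoffs $0\le\chi_i\le1$ that equal $1$ on $E_i$ and are supported in its open $r$-neighborhood. For small $r$, the integral $\int\chi_i^2d\mu$ is as close to $\mu(E_i)$ as we wish. Let $\psi$ be a smooth $1$-periodic function with $|\psi|,|\psi'|\le1$ and $\int_0^1\psi'^2=1-\delta$, where $\delta$ is small. Set

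$$g(x)=\frac1\omega\sum_i\chi_i(x)\,\psi(\omega\langle a_i,x\rangle+s_i).$$

Given $\omega$, we choose each phase $s_i$ so that

$$\int\chi_i^2\,\psi'(\omega\langle a_i,x\rangle+s_i)^2\,d\mu=(1-\delta)\int\chi_i^2\,d\mu.$$

This is possible because the left side is continuous in $s_i$, and its average over a period is the right side.

The cutoffs have disjoint supports. So $\|g\|_\infty\le1/\omega$, and $\nabla g=\sum_i\chi_i\psi'(\cdots)a_i+O(1/\omega)$ uniformly. Taking $r$ and $\delta$ small, and then $\omega$ large, gives every claim except the Lipschitz bound.

For that bound, let $y,y'\in\mathcal X$. If $\|y-y'\|\ge r$, the difference quotient of $g$ is at most $2/(\omega r)$. Otherwise we may assume $\chi_i(y)\ne0$ for some $i$. Then all other cutoffs vanish at both points, and (5) applies. The quotient is at most $\eta+\|\nabla\chi_i\|_\infty/\omega$. ∎

The data see this function only on $\mathcal X$, where it has a flat imitation.

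**Lemma 6.** If $\|g\|_\infty\le\eta$ and $\operatorname{Lip}_{\mathcal X}(g)\le\eta$, there are smooth $g_l$ with $\|g_l\|_{C^1}\le\eta$ that converge to $g$ uniformly on $\mathcal X$.

*Proof.* McShane's extension [12], $x\mapsto\inf_{y\in\mathcal X}\{g(y)+\eta\|x-y\|\}$, is $\eta$-Lipschitz and equals $g$ on $\mathcal X$. Truncate it to $[-\eta,\eta]$ and mollify. ∎

To treat (I) and (C) together, let $\mathcal Z$ be the space of bounded $C^1$ functions with gradient in $L^2(\mu)$. It is a Fréchet space under the increasing norms

$$\|z\|_{(L)}=\|z\|_\infty+\|\nabla z\|_{L^2(\mu)}+\sup_{\|x\|\le L}\|\nabla z(x)\|,\qquad L=1,2,\dots,$$

and $G$ is continuous on it.

**Lemma 7.** Suppose (I) or (C) fails. There is a unit vector $u$ with the following property. For all $L,\eta,M_0>0$, there exist $M\ge M_0$ and $g,g_1,g_2,\ldots\in\mathcal Z$ such that

$$\|g\|_\infty\le\eta,\qquad\|G(g)/M-uu^\top\|_2\le\tfrac1{10},\qquad\|g_l\|_{(L)}\le3\eta,\qquad g_l\to g\ \text{ in }L^2(\mu).$$

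*Proof.* Cover $\mathbb R^d\setminus\{0\}$ by finitely many cones

$$\Gamma_u=\big\{a\ne0:\big\|aa^\top/\|a\|^2-uu^\top\big\|_2\le1/16\big\},\qquad\|u\|=1.$$

If a field $F$ takes values in $\Gamma_u\cup\{0\}$ and $M=\int\|F\|^2d\mu<\infty$, then

$$\Big\|\int FF^\top d\mu-Muu^\top\Big\|_2\le M/16.\tag{6}$$

*Suppose (I) fails.* By (1) and monotone convergence, one of the cones, with rational points $q_1,q_2,\dots$, satisfies

$$\int\max_{i\le m}\big(\|q_i\|^2\,\mathbb 1\{N_x(q_i)<1\}\big)\,d\mu(x)\longrightarrow\infty\quad\text{as }m\to\infty.$$

Let $E_i$ be the set where the maximum is positive and is first attained at $i$. Put $a_i=\eta q_i/2$. Then $N_x(a_i)<\eta/2$ on $E_i$, and $M=\sum_i\mu(E_i)\|a_i\|^2$ can be made arbitrarily large.

Apply Lemma 5 with $\eta/2$ in place of $\eta$, and with $\epsilon=\min(\eta/2,1)$. By (6), $\|G(g)-Muu^\top\|_2\le M/16+1$, which is at most $M/10$ for large $M$. Lemma 6 supplies the $g_l$.

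*Suppose (C) fails.* Each $\mathcal V_L$ is stable under multiplication by $C_c^\infty$ functions, by the product rule. Being closed, it is also stable under multiplication by indicators of Borel sets. So it contains a nonzero field with values in $\Gamma_u\cup\{0\}$, for one of the cones. The spaces $\mathcal V_L$ are nested and there are finitely many cones, so one $u$ serves all $L$.

Scale such a field $F\in\mathcal V_L$ so that $M=\int\|F\|^2d\mu\ge M_0$, and take $h_l$ as in the definition of $\mathcal V_L$. Replace $h_l$ by $\eta\sin(h_l/\eta)$. The new functions are bounded by $\eta$ and still tend to $0$. Their gradients still tend to $F$, because the bounded factor $\cos(h_l/\eta)$ tends to $1$ in measure.

Fix a large $k$, and put $g=h_k$ and $g_l=h_k-h_{k+l}$. Then $g_l\to g$ in $L^2(\mu)$. Each $g_l$ is supported in $\Omega_L$, is bounded by $2\eta$, and has $\|\nabla g_l\|_{L^2(\mu)}\le\eta$. The bound on $G(g)$ follows from (6), since $G(h_k)\to\int FF^\top d\mu$. ∎

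### 4.4 From hidden gradients to inconsistency

It remains to make an estimator fail infinitely often at a single distribution. Given real statistics $T_n$ and a threshold $\tau$, call a law $Q$ a *decoy* if $Q^n(T_n>\tau)\to1$.

**Lemma 8.** Let $Z$ be a nonempty completely metrizable space, and let $z\mapsto P_z$ be continuous in total variation. Suppose that for every nonempty open $\mathcal O\subset Z$, the total variation closure of $\{P_z:z\in\mathcal O\}$ contains a decoy. Then $\limsup_nP_z^n(T_n>\tau)=1$ for all $z$ in a dense $G_\delta$ set.

*Proof.* The set $Z_m=\{z:P_z^n(T_n>\tau)>1-1/m\text{ for some }n\ge m\}$ is open, because $\mathrm{TV}(P^n,Q^n)\le n\,\mathrm{TV}(P,Q)$. Given $\mathcal O$, take its decoy $Q$ and an $n\ge m$ with $Q^n(T_n>\tau)>1-1/m$. Any $z\in\mathcal O$ with $P_z$ close enough to $Q$ lies in $Z_m$. So each $Z_m$ is dense, and Baire's theorem applies to $\bigcap_mZ_m$. ∎

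**Lemma 9.** Suppose (I) or (C) fails, let $u$ be as in Lemma 7, and let $M_0>0$. Assume that $P_{\mu,f}$ is a decoy for every $f\in\mathcal F(\mu)$ such that

$$\|G(f)/M-uu^\top\|_2\le1/8\quad\text{for some }M\ge M_0.\tag{7}$$

Let $Z$ be a nonempty open subset of $\{z\in\mathcal Z:\|z\|_\infty<1/c\}$. Then the conclusion of Lemma 8 holds for $P_z=P_{\mu,f^z}$.

*Proof.* Continuity follows from (4). Given an open $\mathcal O\subset Z$ and $z\in\mathcal O$, choose $L$ and $\eta$ so that $\|z\|_\infty+\eta\le1/c$ and $\{\tilde z:\|\tilde z-z\|_{(L)}\le3\eta\}\subset\mathcal O$. Take $M$, $g$ and $g_l$ from Lemma 7. By Cauchy–Schwarz,

$$\|G(z+g)-G(g)\|_2\le\|G(z)\|_2+2\sqrt{\|G(z)\|_2\|G(g)\|_2}=O(\sqrt M).$$

For large $M$, the map $f^{z+g}$ therefore satisfies (7), with $c'M$ in place of $M$. By (4), its law is the limit of the laws $P_{z+g_l}$, and each $z+g_l$ lies in $\mathcal O$. ∎

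## 5 Lower Bounds for Eigenvalues and Eigenspaces

We now apply Lemma 9 to the two spectral quantities in Theorem 1.

### 5.1 Eigenvalues

When the criterion fails, the leading eigenvalue cannot be estimated even up to a constant factor.

> **Eigenvalue Lower Bound**
>
> **Theorem 2.** Suppose (I) or (C) fails, and let $A>1$. Assume that $\mathbb P(\hat\lambda_n\ge\lambda_1(f)/A)\to1$ for every $f\in\mathcal F(\mu)$ with $\lambda_1(f)\ge1$. Then there is $f\in\mathcal F(\mu)$ with $\lambda_1(f)\le1$ at which
> $$\limsup_n\mathbb P(\hat\lambda_n>\tau)=1\quad\text{for every }\tau.$$

*Proof.* Let $Z=\{z:\|z\|_{(1)}<1/c\}$. On this set, $\lambda_1(f^z)\le1$. For each integer $\tau\ge1$, take $T_n=\hat\lambda_n$ and $M_0=2A\tau$. Condition (7) forces $\lambda_1(f)\ge7M/8>A\tau$, so Lemma 9 applies. Now intersect the resulting countably many dense $G_\delta$ sets. ∎

### 5.2 Eigenspaces

A large eigengap does not help. Write $q(f)$ for a leading unit eigenvector and $\angle$ for the angle between lines.

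> **Eigenspace Lower Bound**
>
> **Theorem 3.** Let $d\ge2$, and suppose (I) or (C) fails. No estimator $\hat q_n$ satisfies $\mathbb P(\angle(\hat q_n,q(f))<\pi/12)\to1$ for all $f\in\mathcal F(\mu)$ with $\lambda_1(f)>0$ and $\lambda_1(f)\ge7\lambda_2(f)$.

*Proof.* Suppose $A\succeq0$ and $\|A-vv^\top\|_2\le1/8$ for a unit vector $v$. Then the top eigenvalue of $A$ is at least $7/8$, and the second is at most $1/8$. Its leading eigenvector $q$ has $\langle q,v\rangle^2\ge q^\top Aq-1/8\ge3/4$, so $\angle(q,v)\le\pi/6$.

Choose a unit vector $v\perp u$, and let $z_0(x)=\arctan\langle v,x\rangle/(2c)$. Then $G(f^{z_0})=\beta vv^\top$ for some $\beta>0$. Let $Z$ be an open neighborhood of $z_0$ on which $\|z\|_\infty<1/c$ and $\|G(f^z)/\beta-vv^\top\|_2\le1/8$.

Suppose $\hat q_n$ had the stated property. Then $\angle(\hat q_n,u)<\pi/4$ with probability tending to one under every $f$ satisfying (7). Under every $f^z$ with $z\in Z$, the reverse inequality holds with probability tending to one. This contradicts Lemma 9, with $T_n=\cos^2\angle(\hat q_n,u)$ and $\tau=1/2$. ∎

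## 6 Recovery Under a Known Gradient Bound

The estimator of [15] does not take the gradient bound $R$ as an input. Supplying it changes the criterion, and it also caps the error when the criterion fails. Let $\Delta^*$ be the infimum of those $\Delta$ for which some estimator satisfies $\mathbb P(|T_n-\operatorname{tr}G(f)|>\Delta)\to0$ at every $f\in\mathcal F_R$.

> **Irreducible Error**
>
> **Theorem 4.** Let $R>0$ and $\pi_\infty=\mu\{\kappa=\infty\}$. The EJOP has a consistent estimator on $\mathcal F_R$ if and only if $\pi_\infty=0$. Moreover,
> $$\lfloor c/2\rfloor R^2\pi_\infty\le\Delta^*\le(c/2)R^2\pi_\infty.$$
> In particular, $\Delta^*=cR^2\pi_\infty/2$ when $c$ is even.

*Proof.* For $j\ge1$, let $S_j=\{x\in\mathcal X:\kappa(x)<\infty,\ j-1\le\|x\|<j\}$ and $W=B(0,j)$. In Lemma 2, use the rational polynomial maps whose components have gradients bounded by $2R$ on $W$. By (3) and Lemma 1, we may take

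$$b_m=2^{-m}+\Big(\int_{S_j}\min\{2^{-m}\kappa,\ 3R\sqrt c\}^2\,d\mu\Big)^{1/2},$$

which tends to zero by dominated convergence. So $G_{S_j}(f)$ has an almost surely convergent estimator.

Project this estimator radially onto the ball of radius $cR^2\mu(S_j)$, which contains its target, and sum over $j$. By dominated convergence, the sum tends to $G_{\{\kappa<\infty\}}(f)$ almost surely. If $\pi_\infty=0$, this is $G(f)$. In general the missing trace lies in $[0,cR^2\pi_\infty]$, and adding the midpoint proves the upper bound.

For the lower bound, suppose $T_n$ achieves some $\Delta<\tau:=c'R^2\pi_\infty/2$. Let $Z=\{z\in C^1:\|z\|_{C^1}<\gamma\}$ with the $C^1$ norm, where $\gamma<\min(R/2,1/(2c))$. Given an open $\mathcal O\subset Z$ and $z\in\mathcal O$, choose $\eta\le\gamma$ so that $\mathcal O$ contains the closed $\eta$-ball about $z$.

Let $a_1,\dots,a_m$ be an $(\eta/4)$-net in the sphere of radius $R-2\gamma$. Where $\kappa(x)=\infty$, the seminorm $N_x$ vanishes somewhere on that sphere, so $N_x(a_i)<\eta/2$ for some $i$. Partition $\{\kappa=\infty\}$ according to the first such $i$. Lemma 5 gives $g$ with $\|g\|_\infty\le\eta$, $\operatorname{Lip}_{\mathcal X}(g)\le\eta$, and

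$$\|\nabla g\|_\infty\le R-\gamma,\qquad\operatorname{tr}G(g)\ge(R-2\gamma)^2\pi_\infty-d\gamma.$$

Thus $f^z$ and $f^{z+g}$ belong to $\mathcal F_R$, and

$$\operatorname{tr}G(f^z)\le c'\gamma^2,\qquad\operatorname{tr}G(f^{z+g})\ge c'\big((R-2\gamma)^2\pi_\infty-d\gamma-2\gamma R\big).$$

Fix $\gamma$ so small that the first bound is below $\tau-\Delta$ and the second is above $\tau+\Delta$. Then $P_{\mu,f^{z+g}}$ is a decoy. By Lemma 6 and (4), it is a limit of laws indexed by $\mathcal O$. Yet $\mathbb P(T_n>\tau)\to0$ throughout $Z$, which contradicts Lemma 8. ∎

## 7 Unknown Designs

Lemma 3 uses the design only through the number $I_0$. We now show that this information cannot be dispensed with.

> **Limits of Adaptation**
>
> **Theorem 5.**
>
> (a) For each $I_0<\infty$, one estimator converges to $G(f)$ almost surely, for all compactly supported $\mu$ with $I(\mu)\le I_0$ and all $f\in\mathcal F(\mu)$.
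>
> (b) Let $d=2$ and $R>0$. No estimator is consistent on $\mathcal F_R$ for all compactly supported $\mu$ with $I(\mu)<\infty$.
>
> (c) Let $d=1$. No estimator is consistent for all pairs $(\mu,f)$ in which $\mu$ has a positive $C^\infty$ density of order $O(e^{-x^2})$ and $f\in\mathcal F(\mu)$ is $C^\infty$.

Every design in (b) and (c) satisfies (I) and (C). Part (a) is contained in Lemma 3.

*Proof of (b).* Let $A_i=[2^{-i},2^{1-i}]$ for $i\ge1$. Fix a Borel function $\sigma:[0,1]\to\{\pm1\}$ that takes each value on a set of positive measure in every subinterval. By reflection, we can arrange that $\int_{A_i}\sigma=0$ for all $i$.

For $\theta$ in the compact product space $\Theta=\prod_{i\ge1}\{1,\frac12,\dots,\frac1i\}$, define $\varphi_\theta$ by $\varphi_\theta(0)=0$ and $\varphi_\theta'=\theta_i\sigma$ on $A_i$. Let $\mu_\theta$ be the equal mixture of an atom at the origin and the image of Lebesgue measure under $s\mapsto(s,\varphi_\theta(s))$.

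On $A_i$, the function $\varphi_\theta$ depends only on $\theta_i$. Hence $\theta\mapsto\mu_\theta$ is continuous in total variation. If $\bar\theta=\limsup_i\theta_i>0$, then (2) gives

$$I(\mu_\theta)\le\bar\theta^{-2}+\sum_ii^22^{-i}<\infty.$$

Let $\Theta_1$ be the $G_\delta$ set on which $\theta_i=1$ infinitely often. Let $Z=\Theta_1\times\{z\in C^1:\|z\|_{C^1}<\gamma\}$, with laws $P_{\mu_\theta,f^z}$, where $\gamma$ is small in terms of $R$ and $c$. Suppose $T_n$ is the trace of a consistent estimator, and put $\tau=c'R^2/16$. Then $\mathbb P(T_n>\tau)\to0$ throughout $Z$.

Given an open $\mathcal O\ni(\theta,z)$, choose $\eta\le\gamma$ and $N>R/\eta$ with the following property: $\mathcal O$ contains each $(\tilde\theta,\tilde z)$ such that $\tilde\theta\in\Theta_1$ agrees with $\theta$ up to index $N$ and $\|\tilde z-z\|_{C^1}\le\eta$. Put

$$\theta^*=(\theta_1,\dots,\theta_N,\tfrac1N,\tfrac1N,\dots).$$

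For the design $\mu_{\theta^*}$ and the vector $a_1=Re_2/2$, inequality (2) gives $N_0(a_1)<\eta/2$. Apply Lemma 5 with $E_1=\{0\}$ and $\epsilon=\eta/2$. The resulting $g$ has $f^{z+g}\in\mathcal F_R$ and

$$\operatorname{tr}G(f^{z+g})\ge c'(R^2/8-\gamma-2\gamma R)>\tau.$$

So $P_{\mu_{\theta^*},f^{z+g}}$ is a decoy.

Take $g_l$ from Lemma 6. Let $\theta^l$ agree with $\theta^*$ up to index $l$ and equal $1$ afterwards. For $l\ge N$, the pair $(\theta^l,z+g_l)$ lies in $\mathcal O$. By (4), its law tends to the decoy. This contradicts Lemma 8. ∎

For (c), we approximate smooth functions by staircases.

**Lemma 10.** Let $g\in C_c^\infty(L+1,\infty)$, and let $D_1,D_2,\ldots\subset\mathbb R$ be dense open sets. There are $g_l\in C_c^\infty(L,\infty)$ such that $\|g_l\|_\infty\le\|g\|_\infty$, $g_l\to g$ uniformly, and $g_l'=0$ outside $D_l$.

*Proof.* Let $s_l$ be a smooth nondecreasing function that fixes each point of $l^{-1}\mathbb Z$. Choose it so that, between consecutive such points, it increases only on a subinterval of $D_l$. Then $|s_l(x)-x|\le1/l$, and $g_l=g\circ s_l$ has the stated properties. ∎

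*Proof of (c).* Let $Z$ consist of the pairs $(w,z)\in C^\infty(\mathbb R)^2$ with

$$0<w\le e^{-x^2},\qquad|z|\le1/c,\qquad\int z'^2w\le\int w.$$

Give it the topology of locally uniform convergence of all derivatives. Positivity of $w$ is a $G_\delta$ condition. The remaining constraints, together with $w\ge0$, define a closed set, by dominated convergence and Fatou's lemma. So $Z$ is completely metrizable.

Assign to $(w,z)$ the design with density $w/\int w$ and the class probabilities $f^z$. This law is continuous in total variation, and its EJOP is at most $c'$. Suppose $T_n$ is consistent, and put $\tau=2c'$. Then $\mathbb P(T_n>\tau)\to0$ throughout $Z$.

Let $\mathcal O\ni(w,z)$ be open. After shrinking $z$ slightly, we have $\|z\|_\infty<1/c$ and $\int z'^2w<\int w$. For some $L$, the set $\mathcal O$ contains every element of $Z$ that agrees with $(w,z)$ on $[-L,L]$. Choose a small, rapidly oscillating $g\in C_c^\infty(L+1,\infty)$ with

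$$\|z\|_\infty+\|g\|_\infty\le1/c,\qquad\int(z'+g')^2w\ge3\int w.$$

The law assigned to $(w,z+g)$ is a decoy.

Apply Lemma 10 with sets $D_l$ of Lebesgue measure at most $1/l$, and put $w_l=w/(1+lg_l'^2)$. Then $w_l\to w$ in $L^1$, and

$$\Big(\int(z'+g_l')^2w_l\Big)^{1/2}\le\Big(\int z'^2w\Big)^{1/2}+l^{-1/2}.$$

So $(w_l,z+g_l)$ lies in $Z$ for large $l$, and hence in $\mathcal O$. By (4), its law tends to the decoy. This contradicts Lemma 8. ∎

## 8 Examples

### 8.1 Designs that pass the test

Suppose $\mu$ gives zero mass to every Lipschitz graph over a hyperplane. Then $\kappa\equiv1$. Indeed, if $N_x(a)<1$ for a unit vector $a$, then near $x$ the support lies in a Lipschitz graph over $a^\perp$, and that graph has positive mass. We also have $\kappa\equiv1$ whenever $\mathcal X$ is the closure of an open set.

So the estimator of Theorem 5(a) with $I_0=1$ is consistent for every compactly supported density. It is also consistent for every design whose support is a cube, including purely atomic ones.

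Self-similar supports that lie in no hyperplane pass the test as well. Every ball centered on such a set contains a similar copy of the set, so $\kappa$ is bounded.

### 8.2 A sharp threshold

Take $\sigma$ from Section 7. For $\alpha\ge0$, let $\varphi_\alpha(s)=\int_0^st^\alpha\sigma(t)\,dt$, and let $X=(s,\varphi_\alpha(s))$ with $s$ uniform on $[0,1]$. By (2), $s^{-\alpha}\le\kappa\le\sqrt2\,s^{-\alpha}$. Therefore **the EJOP is consistently estimable if and only if $\alpha<1/2$**. With a known gradient bound, it is estimable for every $\alpha$.

The finite-difference estimator of [15] fails on all of these designs when its bandwidth $h$ is at most its step $t$. The points $X\pm te_2$ are at distance at least $t/\sqrt2$ from the support. Its sample-count condition is thus never met in the second coordinate, and it estimates that derivative by zero.

### 8.3 Identifiable but not estimable

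Let $r_1,r_2,\dots$ enumerate the rationals in $(0,1)$. Consider the convex function

$$\varphi(s)=\sum_{j\ge1}2^{-j}|s-r_j|,$$

and let $X=(s,\varphi(s))$ with $s$ uniform on $[0,1]$.

At each $r_j$ the curve has a corner, so $\kappa<\infty$ there. Suppose $\operatorname{Lip}_{\mathcal X}(f-\tilde f)=0$. Lemma 1 gives $J_f=J_{\tilde f}$ at the corners, and continuity extends this to all of $\mathcal X$. Thus the law of the data determines the whole Jacobian on $\mathcal X$, and with it the EJOP.

At irrational $s$, the function $\varphi$ is differentiable. By convexity, all nearby secant slopes tend to $\varphi'(s)$. So $\kappa=\infty$ almost everywhere, and **no consistent estimator exists, even when $\mu$ and $R$ are known**. For even $c$, Theorem 4 gives $\Delta^*=cR^2/2$. This is also the accuracy of the constant guess $cR^2/2$, which ignores the data.

The obstruction here is precisely the unknown modulus of continuity. Let $\mathcal F'$ consist of the maps in $\mathcal F_R$ whose Jacobians have any one prescribed modulus. By the Arzelà–Ascoli theorem and the identifiability argument above,

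$$b_m=2^{-m}+\sup\big\{\rho(G(f),G(\tilde f)):f,\tilde f\in\mathcal F',\ \operatorname{Lip}_{\mathcal X}(f-\tilde f)\le2^{-m}\big\}\longrightarrow0.$$

Take $(p_j)$ dense in $\mathcal F'$ for local $C^1$ convergence. Lemma 2 then gives a consistent estimator on $\mathcal F'$. So each modulus has a consistent estimator, but no estimator serves them all.

### 8.4 A bounded density that fails

Let $K\subset[0,1]$ be a Cantor set of positive length. Let $\mu$ have density proportional to $e^{-x^2}$ on $K+\mathbb Z$, and zero elsewhere. Then $\kappa\equiv1$.

For any $L$, choose $g\in C_c^\infty(L+1,\infty)$ with $\int g'^2d\mu>0$. Apply Lemma 10 with $D_l=\mathbb R\setminus(K+\mathbb Z)$. The functions $g-g_l$ show that $g'\in\mathcal V_L$, so (C) fails and no consistent estimator exists. Without compact support, even a known bounded density with Gaussian tails is therefore not enough.

## 9 Conclusion

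For continuously differentiable class probabilities, the EJOP and its leading eigenvalue and eigenspace are consistently estimable exactly when $\kappa$ is square integrable and the gradient is closable at infinity. This condition is much weaker than the design assumption of [15], and strictly stronger than identifiability. Our estimators establish existence only. We have not tried to make them computationally cheap.
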